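# Unpaired end-to-end reconstruction in the continuum limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled adversarial regularization (UAR) learns a reconstruction operator from unpaired data. It minimizes a data misfit plus $\lambda$ times the Wasserstein-1 distance between reconstructions and clean images. We study UAR as the resolution tends to infinity, for every bounded linear forward operator and every prior with a finite second moment. The noise is additive, has a uniformly log-concave and log-smooth density, and approaches white noise.

Our main estimate says that each linear functional of the optimal transport map from the data is Hölder continuous, in $L^1$, with respect to the target law. The exponent $1/2$ is optimal, the constant is dimension-free, and the law of the data need not be log-concave.

If $\lambda$ exceeds an explicit critical value by a diverging margin, asymptotic minimizers of the UAR loss converge in measurement space. The limit depends neither on the discretization nor on the shape of the noise distribution. Convergence holds in image space if the operator is injective on the prior. If $\lambda$ falls short by a diverging margin, the reconstructions blow up. Optimal matching of finite unpaired samples is consistent in measurement space, uniformly in the resolution.

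For Gaussian noise and compactly supported priors, the limit is described by a variational problem with an integrable regularizer and finite energy exactly when Fernique's functional is finite. In a tomographic example, the reconstruction converges while its regularizer diverges.

## 1 Introduction

An inverse problem asks for an image $x$ given a noisy measurement $y=Ax+e$. Variational methods minimize $\|Ax-y\|^2+R(x)$ for a regularizer $R$, whereas end-to-end methods learn a map $y\mapsto G(y)$. Mukherjee, Carioni, Öktem and Schönlieb [1] train both objects together from unpaired samples. Optimizing out the regularizer leaves the loss

$$
\mathbb E\|Y-AG(Y)\|^2+\lambda\,W_1\big(\operatorname{law}G(Y),\pi_x\big),
$$

where $\pi_x$ is the law of the clean images. They prove existence and qualitative stability of minimizers in a fixed dimension. They leave open how the end-to-end map relates to the variational minimizer, and they name the curse of dimensionality as a limitation.

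Images and sinograms are functions, and the number of detector bins is a choice of the user. A reconstruction method should therefore have a limit when this number grows. Natural methods can fail this test [3], and UAR gives several reasons for doubt:

- White noise has infinite norm, so the misfit diverges.
- The noisy and clean distributions end up infinitely far apart.
- The reconstruction is rewarded for correlating with the noise. For rough priors this reward is also infinite, and it differs from one kind of image to another.

Fine detail could thus keep changing the coarse content of the reconstruction. We prove that it does not, provided that $\lambda$ is scaled correctly.

### 1.1 Related works

UAR builds on adversarial regularizers [2] and is related to optimal transport denoising [4]. For the identity operator, Milne and Nachman [5] link its objective to a transport problem with Huber cost. Dependence on the resolution has been studied for learned spectral filters [6] and for supervised unrolled architectures [7].

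Delalande and Mérigot [8] proved Hölder stability of Brenier maps, uniformly over bounded targets. The sharp $L^2$ exponent for uniform sources on convex bodies is $1/3$ [9]. Ruan [10] and Letrouit and Manole [11] proved dimension-free Lipschitz stability of Brenier *potentials* for strongly log-concave sources. The estimates we know for more general sources have dimension-dependent constants [12, 13]. For maps measured in norm, some such dependence is unavoidable even with a Gaussian source [12]. The source in an inverse problem is an arbitrary distribution convolved with noise, so [10, 11] do not apply to it.

In infinite dimensions, Feyel and Üstünel [14] transport between measures at finite Cameron–Martin distance. The works [15, 16] treat measures carried by a common Hilbert space. Our data satisfy neither condition. Empirical transport *costs* adapt to the simpler of the two marginals [17], but in our setting their error need not stay bounded as the resolution grows.

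### 1.2 Specific contributions

Theorem 1 is a dimension-free stability estimate that allows an arbitrary signal distribution, approximate optimization and several samples at once. From it we derive the continuum limit (Theorem 2), the critical penalty (Theorem 3) and resolution-free sample bounds (Theorem 4). Theorem 5 determines when the limit has a variational description of finite energy.

The proof subtracts from each transport value the value obtained with pure noise as the source. Lemma 1 controls this difference. That lemma is an integrated relative of the results in [10, 11]. Moving the target along a coupling and exploiting displacement convexity is also the strategy of [9], and our use of second differences parallels the interpolation step of [8].

The additional idea is to use the noise only as a reference measure, and to test the reconstruction by shifting the data in the direction of its own error. Choosing the sign of this shift costs one bit of entropy per sample, in any dimension.

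## 2 UAR at finite resolution

### 2.1 Background on optimal transport

Let $\mathcal P_2$ denote the laws with finite second moment and $H(\cdot|\cdot)$ the relative entropy. For $\mu,\beta\in\mathcal P_2$, let $\mathcal C(\mu,\beta)$ be the maximum of $\mathbb E\langle Y,U\rangle$ over couplings of $Y\sim\mu$ and $U\sim\beta$. The *defect* of a pair is

$$
\operatorname{def}(U|Y)=\mathbb E\|Y-U\|^2-W_2^2(\mu,\beta)=2\big(\mathcal C(\mu,\beta)-\mathbb E\langle Y,U\rangle\big)\ge0 .
$$

We use three known facts. The first two concern Euclidean spaces.

**(F1)** If $\mu\in\mathcal P_2$ has a density, the optimal coupling with any $\beta\in\mathcal P_2$ is unique. It is induced by the unique gradient of a convex function that pushes $\mu$ to $\beta$, called the Brenier map. Weak limits of optimal couplings with bounded second moments are optimal [19, Theorems 5.20 and 9.4].

**(F2)** Let $\eta$ have density $\exp(-Q)$ with $\nabla^2Q\succeq b^{-2}I$. Then $\operatorname{Var}_\eta f\le b^2\int\|\nabla f\|^2d\eta$ [20]. If $F_0,F_1$ are Brenier maps from the same $\mu$, and $\rho_t=((1-t)F_0+tF_1)_\#\mu$, then

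$$
H(\rho_t|\eta)\le(1-t)H(\rho_0|\eta)+tH(\rho_1|\eta)-\frac{t(1-t)}{2b^2}\|F_0-F_1\|_{L^2(\mu)}^2 .
$$

This is convexity along generalized geodesics [18, Propositions 9.3.2 and 9.3.9].

**(F3)** On Polish spaces, for an atomless source and a continuous nonnegative cost, the infimum over transport maps equals the minimum over couplings [21].

### 2.2 Measurement model and training loss

Let $A:\mathbb X\to\mathbb Y$ be a nonzero bounded linear operator between separable Hilbert spaces, with $\dim\mathbb Y=\infty$. A *discretization* is a sequence of finite-dimensional subspaces $V_n\subset\mathbb Y$ whose orthogonal projections $P_n$ converge strongly to the identity. With $A_n=P_nA$ and $X\sim\pi_x$, the data and the loss are

$$
Y_n=A_nX+e_n,\qquad J_n(G)=\mathbb E\|Y_n-A_nG(Y_n)\|^2+\lambda_nW_1\big(\operatorname{law}G(Y_n),\pi_x\big).
$$

Here $G$ ranges over measurable maps $V_n\to\mathbb X$.

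Put $S=AX$ and $r^2=\mathbb E\|S\|^2$. Let $\alpha$, $\alpha_n$ and $\nu_n$ be the laws of $S$, $P_nS$ and $Y_n$. Let $T_n$ be the Brenier map from $\nu_n$ to $\alpha_n$. It is the best fit to the data among maps whose output has exactly the law of the clean measurements.

## 3 Theoretical results

All proofs are in Appendix A. We assume throughout:

- **A1.** $\mathbb E\|X\|^2<\infty$.
- **A2.** The noise $e_n$ is centered and independent of $X$. It has a density $\exp(-Q_n)$ on $V_n$ with $Q_n\in C^2$ and $b^{-2}I\preceq\nabla^2Q_n\preceq a^{-2}I$. The constants $0<a\le b$ do not depend on $n$, and we write $\kappa=b/a$.
- **A3.** There are $\sigma>0$ and a white noise $Z$ on $\mathbb Y$, independent of $X$, such that $\langle v,e_n\rangle\to\sigma Z(v)$ in probability for every $v\in\mathbb Y$.

The *Gaussian case* is $e_n=\sigma P_nZ$, with $a=b=\sigma$. Non-Gaussian i.i.d. noise satisfying A2 on shrinking detector bins is also covered. The central limit theorem gives A3 in law, and Skorokhod's representation turns this into A3.

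Fix an orthonormal basis of $\mathbb Y$ and let $\Pi_k$ project onto its first $k$ vectors. Put $\theta_k=\|(I-\Pi_k)S\|_{L^2}$, so that $\theta_k\to0$. The continuum data $Y=S+\sigma Z$ are understood through their coordinates in this basis.

### 3.1 Stability at every resolution

**Theorem 1.** *Fix $n$, and let $T$ be the Brenier map from $\nu_n$ to any $\beta\in\mathcal P_2(V_n)$. Let $\mathbf Y=(Y^1,\dots,Y^N)$ consist of independent copies of $Y_n$. Let $\mathbf U=(U^1,\dots,U^N)$ be any square-integrable random element of $V_n^N$, arbitrarily dependent on $\mathbf Y$. Put*

$$
\delta^2=\tfrac1NW_2^2(\operatorname{law}\mathbf U,\beta^{\otimes N}),\qquad 
\varepsilon=\tfrac1N\operatorname{def}(\mathbf U|\mathbf Y),\qquad 
\Delta=\kappa\Big(1+\frac ra\Big)\delta+\frac\varepsilon a .
$$

*For a unit vector $v\in V_n$, let $s_v^2$ be the variance of $\langle v,\cdot\rangle$ under $\beta$. Then*

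$$
\frac1N\sum_{j=1}^N\mathbb E\big|\langle v,U^j-T(Y^j)\rangle\big|\le\kappa\delta+4\sqrt{s_v\Delta}. \tag{1}
$$

The prior enters only through $r$. For $N=1$ and $\varepsilon=0$, the theorem compares two Brenier maps. The tail sequence $\theta_k$ converts it into an estimate in norm. Define

$$
\omega(\delta,\varepsilon)=\inf_{k\ge1}\Big\{2k\kappa\delta+4k^{3/4}\sqrt{r\Delta}+2\theta_k\Big\}.
$$

This function is concave, nondecreasing and independent of $n$, and it tends to zero with $\delta+\varepsilon$. If $\theta_k=O(k^{-p})$, then $\omega=O\big((\delta+\varepsilon)^{2p/(4p+3)}\big)$ as $\delta+\varepsilon\to0$.

**Corollary 1.** *For $\beta=\alpha_n$, we have $\frac1N\sum_j\mathbb E\|U^j-T_n(Y^j)\|\le\omega(\delta,\varepsilon)$.*

**Proposition 1.** *The exponent $1/2$ of $\delta$ in (1) cannot be increased. This holds already in dimension three, with Gaussian noise, $N=1$, $\varepsilon=0$ and $\beta=\alpha_n$ Gaussian.*

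### 3.2 The continuum limit

**Theorem 2.** *There is a measurable map $T_\infty$, determined by $\alpha$ and $\sigma$ alone, such that $T_\infty(Y)\sim\alpha$ and the following hold.*

*(a) If random vectors $U_n\in V_n$ satisfy $\operatorname{def}(U_n|Y_n)\to0$ and $W_2(\operatorname{law}U_n,\alpha)\to0$, then $U_n\to T_\infty(Y)$ in $L^2$. In particular, $T_n(Y_n)\to T_\infty(Y)$.*

*(b) In the Gaussian case, $\mathbb E\|T_n(Y_n)-T_\infty(Y)\|\le\omega\big(\|(I-P_n)S\|_{L^2},0\big)$.*

*(c) $\mathbb E\|T_\infty(Y)-S\|^2\le\inf_k\big(4r\theta_k+2\sigma r\sqrt k\big)$, which tends to zero as $\sigma\to0$.*

For any regularizer, convex or not, the predicted measurement of a variational minimizer is the gradient of a convex function of the data (see A.6). Its defect is therefore zero. By (a), all variational methods whose predicted measurements approach $\alpha$ in $W_2$ have the same limit in measurement space.

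### 3.3 Effect of $\lambda$ on the limit

Put $\tau_n^2=\mathbb E\|A_n^*e_n\|^2$. In the Gaussian case, $\tau_n=\sigma\|A_n\|_{\rm HS}$.

**Theorem 3.** *Let $\lambda_n\ge0$, and let $G_n$ satisfy $J_n(G_n)-\inf J_n\to0$.*

*(a) If $\lambda_n-2\tau_n\to+\infty$, then $A_nG_n(Y_n)\to T_\infty(Y)$ in $L^2$ and $W_1(\operatorname{law}G_n(Y_n),\pi_x)\to0$. If moreover $A$ is injective on a Borel set of full $\pi_x$-measure, and $A^{-1}$ denotes its inverse there, then*

$$
\mathbb E\|G_n(Y_n)-A^{-1}T_\infty(Y)\|\to0 .
$$

*(b) If $\lambda_n-2\tau_n\to-\infty$, then $\|A_nG_n(Y_n)\|\to\infty$ in probability.*

The critical penalty is thus $2\tau_n$, up to a bounded window. It does not involve the prior. With Gaussian noise, every fixed $\lambda$ fails if $A$ is not Hilbert–Schmidt.

### 3.4 Finite training sets

Take independent clean images $X'_1,\dots,X'_N\sim\pi_x$, independent also of the measurements $Y^1,\dots,Y^N$. Let the permutation $p$ minimize $\sum_j\|Y^j-A_nX'_{p(j)}\|^2$, with ties broken uniformly at random.

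The assignment $Y^j\mapsto X'_{p(j)}$ minimizes the empirical UAR loss once $\lambda>2\max_{i,j}\|A_n^*(Y^j-A_nX'_i)\|$. Indeed, $X'_i$ then minimizes $z\mapsto\|Y^j-A_nz\|^2+\lambda\|z-X'_i\|$ for all $i,j$.

Let $\delta_N^2$ be the expected squared $W_2$ distance between two independent $N$-point empirical measures of $\alpha$. By A1, $\delta_N\to0$.

**Theorem 4.** *For all $n$, $N$ and $j$, and every unit vector $v\in V_n$,*

$$
\mathbb E\big|\langle v,A_nX'_{p(j)}-T_n(Y^j)\rangle\big|\le\kappa\delta_N+4\sqrt{r\kappa(1+r/a)\,\delta_N},
$$

$$
\mathbb E\|A_nX'_{p(j)}-T_n(Y^j)\|\le\omega(\delta_N,0).
$$

One of the $Y^j$ may be a test measurement appended to the training set. Together with Theorem 2, this gives consistency as $n,N\to\infty$ with no relation between them.

Only the clean distribution enters $\delta_N$. Suppose, for example, that $\pi_x$ is a Lipschitz image of a law on $[0,1]^d$ with $d>4$. Then $\delta_N=O(N^{-1/d})$ [22], and the first bound is $O(N^{-1/(2d)})$ at every resolution.

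### 3.5 The end-to-end map and the variational problem

For a Borel regularizer $R:\mathbb X\to(-\infty,\infty]$, define

$$
\mathcal E_n(x)=\|A_nx-Y_n\|^2-\|Y_n\|^2+R(x).
$$

Subtracting $\|Y_n\|^2$ does not change the minimizers. It makes the energy converge at each fixed $x$ with $R(x)<\infty$.

**Proposition 2.** *Fix $n$. Suppose that $\mathcal E_n$ almost surely has a finite minimum, attained at $\hat G(Y_n)$, and that $A_n\hat G(Y_n)\in L^2$. Let $G$ be any measurable map, with mean energy gap $\varepsilon=\mathbb E[\mathcal E_n(G(Y_n))-\inf\mathcal E_n]$. For a unit vector $v\in V_n$, let $s_v^2=\operatorname{Var}\langle v,A_n\hat G(Y_n)\rangle$. Then*

$$
\mathbb E\big|\langle v,A_nG(Y_n)-A_n\hat G(Y_n)\rangle\big|\le2\sqrt{s_v\varepsilon/a}+2\varepsilon/a .
$$

So a network with a small energy gap reproduces each linear functional of the minimizer's predicted measurement, however nonconvex $R$ is.

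In the limit, the variational problem itself can cease to exist. Let $\gamma_n$ be the standard Gaussian law on $V_n$, and define Fernique's functional

$$
w(\alpha)=\sup_n\mathcal C(\gamma_n,\alpha_n).
$$

Its relation to rate–distortion integrals is studied in [23].

**Theorem 5.** *Consider the Gaussian case with nested $V_n$ and compactly supported $\pi_x$.*

*(a) If $w(\alpha)<\infty$, there is a $\pi_x$-integrable regularizer $R$, independent of $n$, for which $\inf\mathcal E_n$ converges in probability to a finite limit. Moreover, $Ax_n\to T_\infty(Y)$ in probability whenever $\mathcal E_n(x_n)-\inf\mathcal E_n\to0$ in probability.*

*(b) If $w(\alpha)=\infty$, then $\inf\mathcal E_n\to-\infty$ in probability for every $\pi_x$-integrable $R$.*

Theorems 2–4 hold in both regimes. In regime (b), the empirical loss is not even a useful approximation of the population loss. For fixed $N$, the mean empirical correlation $\mathbb E\langle Y^j,A_nX'_{p(j)}\rangle$ is at most $r^2+\sigma r\sqrt N$, while $\mathcal C(\nu_n,\alpha_n)\to\infty$.

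## 4 An example from tomography

Let $A$ be the Radon transform on the unit disk, with the usual weighted sinogram space. Its singular values are of order $k^{-1/4}$ [24]. Discretize by the first $n$ singular vectors and take Gaussian noise. The critical penalty is then of order $\sigma n^{1/4}$.

Let $u_k$ be the right singular vectors, and consider

$$
X=L\sum_{k\ge1}k^{-q}\xi_ku_k,\qquad q>\tfrac12 .
$$

Here $L$ is uniform on $\{0,1\}$ and the $\xi_k$ are uniform signs, all independent. The image is either blank or textured, and the prior has compact support. The coordinates of $S$ are $L\xi_ks_k$ with $s_k\asymp k^{-q-1/4}$.

Coupling $\xi_k$ with the sign of the $k$th noise coordinate gives $w(\alpha)\ge(2\pi)^{-1/2}\sum s_k$. Cauchy–Schwarz gives $w(\alpha)\le\sum s_k$. Hence $w(\alpha)=\infty$ exactly when $q\le3/4$.

Let $c_n$ be the median of $\sum_{k\le n}s_k|y_k|$ under $\nu_n$. By sign symmetry and (F1),

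$$
T_n=\nabla\max\Big\{0,\ \sum_{k\le n}s_k|y_k|-c_n\Big\},\qquad c_n=\sigma\sqrt{2/\pi}\sum_{k\le n}s_k+O(1).
$$

Suppose that a regularizer $R_n$ makes this reconstruction a variational minimizer. Comparing energies on both sides of the threshold shows that each reconstructed texture $x$ satisfies

$$
R_n(x)-R_n(0)=2c_n-\sum_{k\le n}s_k^2 .
$$

For $1/2<q\le3/4$ this difference diverges, so no additive normalization gives $R_n$ a finite limit. The reconstructions nevertheless converge, at a polynomial rate in measurement space by Theorem 2(b).

## 5 Conclusions and limitations

Under A1–A3 and with a supercritical penalty, unpaired training defines a continuum reconstruction of the noiseless measurement for every prior. The stability and sample bounds do not depend on the number of detector bins. The end-to-end map has a limit even in cases where its regularizer has none.

Several limitations remain:

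- A2 excludes bounded noise and signal-dependent noise such as Poisson counts.
- The constants grow with the signal-to-noise ratio $r/a$, and we do not claim that the rates in norm are optimal.
- Theorem 3 compares $G_n$ with all measurable maps. It does not show that a particular architecture or optimizer reaches that accuracy, and it does not cover the critical window.
- Without injectivity on the prior, we identify the limit only in measurement space.

## References

1. S. Mukherjee, M. Carioni, O. Öktem, C.-B. Schönlieb. End-to-end reconstruction meets data-driven regularization for inverse problems. arXiv:2106.03538, 2021.
2. S. Lunz, O. Öktem, C.-B. Schönlieb. Adversarial regularizers in inverse problems. *NeurIPS*, 2018.
3. M. Lassas, S. Siltanen. Can one use total variation prior for edge-preserving Bayesian inversion? *Inverse Problems* 20, 2004.
4. W. Wang, F. Wen, Z. Yan, P. Liu. Optimal transport for unsupervised denoising learning. arXiv:2108.02574, 2021.
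5. T. Milne, A. Nachman. An optimal transport analogue of the Rudin–Osher–Fatemi model and its corresponding multiscale theory. *SIAM J. Math. Anal.* 56, 2024.
6. M. Burger, S. Kabri. Learned regularization for inverse problems: insights from a spectral model. arXiv:2312.09845, 2023.
7. G. Xu, J. Tang, J. Li. Discretization-invariant unrolled image reconstruction with Nemytskii neural operators. arXiv:2611.35259, 2026.
8. A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.* 172, 2023.
9. OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.
10. Y. Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.
11. C. Letrouit, T. Manole. Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659, 2026.
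12. S. Wang, X. Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026.
13. Y. Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.
14. D. Feyel, A. S. Üstünel. The Monge–Kantorovitch problem and Monge–Ampère equation on Wiener space. arXiv:math/0306323, 2003.
15. A. González-Sanz, M. Hallin, B. Sen. Monotone measure-preserving maps in Hilbert spaces: existence, uniqueness, and stability. Preprint, 2023.
16. D. Ponnoprat, M. Imaizumi. Minimax rates of estimation for optimal transport map between infinite-dimensional spaces. arXiv:2505.13570, 2025.
17. S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.* 60, 2024.
18. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.
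19. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
20. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
21. A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 2007.
22. N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.
23. J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.
24. F. Natterer. *The Mathematics of Computerized Tomography*. SIAM, 2001.

## Appendix A. Proofs of the theoretical results

### A.1 Three lemmas

In this subsection, $\eta$ is a law on a Euclidean space with density $\exp(-Q)$, where $\kappa^{-2}I\preceq\nabla^2Q\preceq I$. This is A2 after dividing all vectors by $a$. Products of $\eta$ obey the same bounds. For $\rho\in\mathcal P_2$, put

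$$
\Gamma_\rho(\beta)=\mathcal C(\rho,\beta)-\mathcal C(\eta,\beta).
$$

**Lemma 1.** *If $H(\rho|\eta)<\infty$, then for all $\beta_0,\beta_1\in\mathcal P_2$,*

$$
|\Gamma_\rho(\beta_1)-\Gamma_\rho(\beta_0)|\le\kappa\sqrt{2H(\rho|\eta)}\;W_2(\beta_0,\beta_1).
$$

*Proof.* Let $F_0,F_1$ be the Brenier maps from an absolutely continuous $\mu\in\mathcal P_2$ to $\eta$ and $\rho$. In (F2), use $H(\rho_t|\eta)\ge0$, divide by $t$ and let $t\downarrow0$. This gives

$$
\|F_1-F_0\|_{L^2(\mu)}^2\le2\kappa^2H(\rho|\eta). \tag{2}
$$

Let $(B_0,B_1)$ be an optimal coupling of $\beta_0$ and $\beta_1$. Let $\zeta$ be an independent centered Gaussian vector with covariance $hI$, and let $\mu_t$ be the law of $M_t=(1-t)B_0+tB_1+\zeta$.

The value $\mathcal C(\rho,\mu_t)$ is the supremum of $\mathbb E\langle W,M_t\rangle$ over all couplings of $W\sim\rho$ with $(B_0,B_1,\zeta)$. It is therefore convex and Lipschitz in $t$. If $F_{1,t}$ is the Brenier map from $\mu_t$ to $\rho$, then $\mathbb E\langle F_{1,t}(M_t),B_1-B_0\rangle$ is a subgradient at $t$. The same holds for $\eta$, with maps $F_{0,t}$. Hence, for almost every $t$,

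$$
\frac d{dt}\Gamma_\rho(\mu_t)=\mathbb E\langle F_{1,t}(M_t)-F_{0,t}(M_t),B_1-B_0\rangle .
$$

Apply Cauchy–Schwarz and (2), and integrate over $[0,1]$. Finally let $h\to0$, using the $W_2$-continuity of $\mathcal C$. ∎

**Lemma 2.** *Let $e\sim\eta$ be independent of $S$. Let $\xi$ be any random variable with at most $M$ values, and let $m$ be a square-integrable function of $(S,\xi)$. Then*

$$
\sqrt{2H(\operatorname{law}(m+e)|\eta)}\le\sqrt{2\log M}+\|m\|_{L^2}.
$$

*Proof.* Let $q$ be the conditional law of $e$ given $(S,\xi)$. By independence, $q\le\eta/\mathbb P(\xi\mid S)$. Thus $h=H(q|\eta)$ satisfies $\mathbb Eh\le\log M$.

Let $q_z$ be the translate of $q$ by a vector $z$, and let $g=\int\nabla Q\,dq$. Since $\nabla^2Q\preceq I$,

$$
0\le H(q_z|\eta)=h+\int[Q(\cdot+z)-Q]\,dq\le h+\langle g,z\rangle+\tfrac12\|z\|^2 .
$$

Taking $z=-g$ gives $\|g\|^2\le2h$. Therefore $2H(q_m|\eta)\le(\sqrt{2h}+\|m\|)^2$. The law of $m+e$ is the average of the laws $q_m$. Convexity of entropy and Minkowski's inequality finish the proof. ∎

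For a finite convex function $\varphi$ and a unit vector $v$, write

$$
D_t\varphi(y)=\varphi(y+tv)+\varphi(y-tv)-2\varphi(y).
$$

At points of differentiability, convexity gives, for $\xi=\pm1$,

$$
\varphi(y+t\xi v)-\varphi(y)\le t\xi\,\partial_v\varphi(y)+D_t\varphi(y). \tag{3}
$$

**Lemma 3.** *Let $Y=S+e$, with $e\sim\eta$ independent of $S$. Suppose that $\partial_v\varphi(Y)$ has finite variance $s_v^2$. Then $\mathbb ED_t\varphi(Y)\le\frac43s_vt^2$ for $0<t\le1$.*

*Proof.* Put $L_u=\exp(Q(e)-Q(e-uv))$. A change of variables gives $\mathbb Ef(Y+uv)=\mathbb E[f(Y)L_u]$ and $\mathbb EL_u=1$. Since $Q(z)-2Q(z-uv)+Q(z-2uv)\le u^2$,

$$
\mathbb EL_u^2=\int\exp\big(Q(z)-2Q(z-uv)\big)dz\le\exp(u^2).
$$

For $|u|\le1$ it follows that

$$
|\mathbb E\,\partial_v\varphi(Y+uv)-\mathbb E\,\partial_v\varphi(Y)|\le s_v\sqrt{\exp(u^2)-1}\le\tfrac43s_v|u| .
$$

Now take expectations in $D_t\varphi(Y)=\int_0^t[\partial_v\varphi(Y+uv)-\partial_v\varphi(Y-uv)]\,du$. ∎

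### A.2 Stability: proofs of Theorem 1, Corollary 1 and Proposition 1

**Proof of Theorem 1.** By scaling, assume $a=1$. Write $T=\nabla\varphi$, where $\varphi$ is finite because $\nu_n$ has full support. Let $D$ denote the left side of (1). Put $\nu=\nu_n^{\otimes N}$, $\beta_0=\beta^{\otimes N}$ and $\beta_1=\operatorname{law}\mathbf U$.

Let $\xi_j\in\{\pm1\}$ be the sign of $\langle v,U^j-T(Y^j)\rangle$. For $0<t\le1$, set $\tilde Y^j=Y^j+t\xi_jv$, and let $\rho$ be the joint law of these vectors. By the definition of the defect,

$$
t\sum_j\mathbb E[\xi_j\langle v,U^j\rangle]\le\mathcal C(\rho,\beta_1)-\mathcal C(\nu,\beta_1)+N\varepsilon/2 . \tag{4}
$$

Let $\eta$ be the joint law of the $N$ noise vectors. Lemma 2, with $M=1$ and $M=2^N$ respectively, gives

$$
\sqrt{2H(\nu|\eta)}\le r\sqrt N,\qquad\sqrt{2H(\rho|\eta)}\le\big(\sqrt{2\log2}+r+t\big)\sqrt N .
$$

Since $\mathcal C(\rho,\cdot)-\mathcal C(\nu,\cdot)=\Gamma_\rho-\Gamma_\nu$, two applications of Lemma 1 yield

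$$
\mathcal C(\rho,\beta_1)-\mathcal C(\nu,\beta_1)\le\mathcal C(\rho,\beta_0)-\mathcal C(\nu,\beta_0)+N\kappa\delta\big(2r+t+\sqrt{2\log2}\big). \tag{5}
$$

The variables $\varphi(Y^j)$ and $\varphi^*(T(Y^j))$ are integrable, because each has an affine lower bound and their sum is $\langle Y^j,T(Y^j)\rangle$. Young's inequality, which is an equality along $T$, gives the first bound below. The second follows from (3) and Lemma 3.

$$
\mathcal C(\rho,\beta_0)-\mathcal C(\nu,\beta_0)\le\sum_j\mathbb E[\varphi(\tilde Y^j)-\varphi(Y^j)]\le t\sum_j\mathbb E[\xi_j\langle v,T(Y^j)\rangle]+\tfrac43Ns_vt^2 . \tag{6}
$$

Combine (4)–(6) and divide by $Nt$. Since $\sqrt{2\log2}<2$,

$$
D\le\kappa\delta+\tfrac43s_vt+2\Delta/t .
$$

If $0<\Delta\le s_v$, take $t=\sqrt{\Delta/s_v}$. If $\Delta=0$, let $t\downarrow0$. If $\Delta>s_v$, compare both $\langle v,U^j\rangle$ and $\langle v,T(Y^j)\rangle$ with the mean of $\langle v,\cdot\rangle$ under $\beta$. This gives $D\le\delta+2s_v\le\delta+2\sqrt{s_v\Delta}$. In each case (1) follows. ∎

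**Proof of Corollary 1.** Let $\Pi$ project onto $P_n(\operatorname{ran}\Pi_k)$. Then $\|(I-\Pi)P_nS\|_{L^2}\le\theta_k$. The components orthogonal to this subspace therefore contribute at most $2\theta_k+\delta$.

Sum (1) over an orthonormal basis $(v_i)$ of the subspace, which has at most $k$ elements. Since $\sum_is_{v_i}^2\le r^2$, Hölder's inequality gives $\sum_i\sqrt{s_{v_i}}\le k^{3/4}\sqrt r$. Finally, $k\kappa+1\le2k\kappa$. ∎

**Proof of Proposition 1.** In $\mathbb R^3$, let $S=(g,0,0)$ with $g$ standard normal, and add standard Gaussian noise. The Brenier map to the law of $S$ is $T(y)=(y_1/\sqrt2,0,0)$. For $0<h\le1$, define

$$
c(u)=\big(u,\ h^2\cos(u/h),\ h^2\sin(u/h)\big),\qquad\hat u=\arg\max_u\{\langle c(u),Y\rangle-u^2/\sqrt2\}.
$$

The maximum value is a convex function of $Y$ with gradient $U=c(\hat u)$. Thus $\hat u$ is almost surely unique and $\operatorname{def}(U|Y)=0$.

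Write $(Y_2,Y_3)=\varrho(\cos\vartheta,\sin\vartheta)$ and $g'=Y_1/\sqrt2$. Then $\hat u=g'+h\Theta$, where

$$
\Theta=\arg\max_x\{-x^2/\sqrt2+\varrho\cos(x-\vartheta')\},\qquad\vartheta'=\vartheta-g'/h \pmod{2\pi}.
$$

The phase $\vartheta'$ is uniform and independent of $(g',\varrho)$. Hence $\Theta$ is symmetric and independent of $g'$, and its law does not depend on $h$. Also $0<|\Theta|\le\pi$ almost surely.

Let $\Theta'$ be an independent copy of $\Theta$. The $\chi^2$-divergence of $\operatorname{law}\hat u$ from $N(0,1)$ is $\mathbb E\cosh(h^2\Theta\Theta')-1=O(h^4)$. Talagrand's inequality, which follows from (2), gives $W_2(\operatorname{law}\hat u,N(0,1))=O(h^2)$. Thus $\delta=O(h^2)$, whereas the first coordinate of $U-T(Y)$ has mean absolute value $h\,\mathbb E|\Theta|$. ∎

### A.3 The continuum limit: proof of Theorem 2

Let $T^k$ be the Brenier map in $\operatorname{ran}\Pi_k$ from the law of $\Pi_kY$ to the law of $\Pi_kS$. For fixed $k$ and large $n$, the vector $\Pi_kY_n$ has a density on $\operatorname{ran}\Pi_k$. Let $B_n$ be the Brenier map from its law to the law of $\Pi_kS$.

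By A3, $\Pi_kY_n\to\Pi_kY$ in probability, and the second moments are bounded by (F2). By (F1), the pair $(\Pi_kY_n,B_n(\Pi_kY_n))$ converges in law to $(\Pi_kY,T^k(\Pi_kY))$. Its second marginal is fixed, so for every bounded continuous $f$,

$$
\limsup_n\mathbb E\|B_n(\Pi_kY_n)-T^k(\Pi_kY)\|\le2\,\mathbb E\|f(\Pi_kY)-T^k(\Pi_kY)\| .
$$

The right side can be made arbitrarily small. Hence $B_n(\Pi_kY_n)\to T^k(\Pi_kY)$ in $L^1$. The same holds for $P_nB_n(\Pi_kY_n)$, since $P_n\Pi_kS\to\Pi_kS$ in $L^1$.

The map $y\mapsto P_nB_n(\Pi_ky)$ is the gradient of a convex function on $V_n$. Its output has the law of $P_n\Pi_kS$, which is within $\theta_k$ of $\alpha_n$ in $W_2$. Corollary 1 therefore gives

$$
\limsup_n\mathbb E\|T_n(Y_n)-T^k(\Pi_kY)\|\le\omega(\theta_k,0).
$$

It follows that $T^k(\Pi_kY)$ is Cauchy in $L^1$. Call its limit $T_\infty(Y)$. This limit has law $\alpha$, and $T_n(Y_n)\to T_\infty(Y)$ in $L^1$. The maps $T^k$ involve neither $V_n$ nor $e_n$, while the maps $T_n$ do not involve the basis. So $T_\infty$ depends only on $\alpha$ and $\sigma$.

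**(a)** Corollary 1 gives $\mathbb E\|U_n-T_n(Y_n)\|\to0$. Convergence of the laws in $W_2$ makes $\|U_n\|^2$ uniformly integrable, so the convergence holds in $L^2$.

**(b)** Fix $n$ and consider the discretization $V'_m=V_n+V_m$ with Gaussian noise. On $V'_m$, the map $T_n\circ P_n$ is the gradient of a convex function. Its output law is within $\|(I-P_n)S\|_{L^2}$ of the law of $P'_mS$. Apply Corollary 1 on $V'_m$ and let $m\to\infty$.

**(c)** Work in $\operatorname{ran}\Pi_m$, with $m\ge k$. Let $\nu$ be the law of $\Pi_mY$ and $\eta$ the law of $\sigma\Pi_mZ$. After rescaling, Lemmas 1 and 2 show that $\Gamma_\nu$ is $r$-Lipschitz for $W_2$. Writing $T=T^m(\Pi_mY)$, we obtain

$$
\mathbb E\langle\Pi_mS,T\rangle\ge\Gamma_\nu(\operatorname{law}\Pi_mS)\ge\Gamma_\nu(\operatorname{law}\Pi_kS)-r\theta_k\ge\mathbb E\|\Pi_kS\|^2-\sigma r\sqrt k-r\theta_k .
$$

The first inequality uses $\mathbb E\langle\sigma\Pi_mZ,T\rangle\le\mathcal C(\eta,\operatorname{law}\Pi_mS)$. The last uses the coupling $(\Pi_mY,\Pi_kS)$ and Cauchy–Schwarz.

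Since $T$ and $\Pi_mS$ have the same law, $\mathbb E\|T-\Pi_mS\|^2\le2\theta_k^2+2r\theta_k+2\sigma r\sqrt k$. Use $\theta_k\le r$ and let $m\to\infty$. ∎

### A.4 Effect of $\lambda$: proof of Theorem 3

We write $G_n$ for $G_n(Y_n)$. By the Poincaré inequality in (F2),

$$
\operatorname{Var}\|A_n^*e_n\|\le b^2\|A\|^2,\qquad\tau_n-b\|A\|\le\mathbb E\|A_n^*e_n\|\le\tau_n . \tag{7}
$$

**(a)** Put $m_n=(\lambda_n-2\tau_n)/3\to\infty$, and define

$$
K_n=\{z\in V_n:2\|A_n^*z\|\le2\tau_n+m_n\},\qquad K'_n=\{z\in V_n:2\|A_n^*z\|\le\lambda_n-m_n\}.
$$

By (7), $p_n=\mathbb P(e_n\notin K_n)\to0$. For $f_n=\operatorname{dist}(e_n,K_n)$, the Poincaré inequality gives $\operatorname{Var}f_n\le b^2p_n$. Cauchy–Schwarz gives $(\mathbb Ef_n)^2\le p_n\mathbb Ef_n^2$. Hence $\mathbb Ef_n^2\to0$.

On an enlarged probability space, choose $\bar X_n\sim\pi_x$ optimally coupled with $G_n$ for $W_1$. Put

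$$
h_n=G_n-\bar X_n,\qquad z_n=Y_n-A_n\bar X_n,\qquad d_n=\operatorname{dist}(z_n,K'_n).
$$

The set $K'_n$ contains the closed neighborhood of $K_n$ of radius $m_n/(2\|A\|)$. Therefore

$$
d_n\le f_n+\Big(\|S\|+\|A\bar X_n\|-\frac{m_n}{2\|A\|}\Big)_+ .
$$

Both $S$ and $A\bar X_n$ have law $\alpha$, so $\mathbb Ed_n^2\to0$.

Projecting $z_n$ onto $K'_n$ gives $2\langle z_n,A_nh_n\rangle\le(\lambda_n-m_n)\|h_n\|+2d_n\|A_nh_n\|$. Consequently,

$$
J_n(G_n)\ge\mathbb E\|z_n\|^2+m_n\mathbb E\|h_n\|+\tfrac12\mathbb E\|A_nh_n\|^2-2\mathbb Ed_n^2 .
$$

On the other hand, (F3) with cost $\|y-A_nx\|^2$ gives $\inf J_n\le W_2^2(\nu_n,\alpha_n)$. It follows that

$$
\operatorname{def}(A_n\bar X_n|Y_n)+m_n\mathbb E\|h_n\|+\tfrac12\mathbb E\|A_nh_n\|^2\to0 .
$$

By Theorem 2(a), $A_n\bar X_n\to T_\infty(Y)$ in $L^2$. This proves the first two claims.

Also $A\bar X_n\to T_\infty(Y)$ in $L^2$, and all these variables have law $\alpha$. In the injective case, $A^{-1}$ is Borel by the Lusin–Souslin theorem and belongs to $L^1(\alpha;\mathbb X)$. Approximating it in that space by bounded continuous maps gives $\bar X_n\to A^{-1}T_\infty(Y)$ in $L^1$. Since $\mathbb E\|h_n\|\to0$, the same holds for $G_n$.

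**(b)** Put $g_n=A_n^*(Y_n-A_nG_n)$ and $t_n=(2\|g_n\|-\lambda_n)_+/(2\|A\|^2)$. Replace $G_n$ by $G_n+t_ng_n/\|g_n\|$, leaving it unchanged where $g_n=0$. The Wasserstein distance increases by at most $\mathbb Et_n$. Expanding the square shows that $J_n$ decreases by at least $\|A\|^2\mathbb Et_n^2$.

Hence $\mathbb Et_n^2\to0$, so $\|g_n\|\le\lambda_n/2+o_{\mathbb P}(1)$. By (7),

$$
\|A\|\,\|A_nG_n\|\ge\|A_n^*e_n\|-\|A\|\,\|S\|-\|g_n\|\ge\tau_n-\lambda_n/2-O_{\mathbb P}(1),
$$

which tends to infinity. ∎

### A.5 Finite training sets: proof of Theorem 4

Condition on the clean images, and put $U^j=A_nX'_{p(j)}$. The measurements are exchangeable, so $\mathbf U$ is a uniformly random ordering of $(A_nX'_i)_i$. It is a nearest point to $\mathbf Y$ in the support of its own conditional law. Its conditional defect is therefore zero.

Take an independent sample from $\alpha_n^{\otimes N}$ and match it optimally to the same points, again with uniform tie-breaking. The resulting ordering is also uniform. This couples the conditional law of $\mathbf U$ with $\alpha_n^{\otimes N}$. Since $P_n$ is a contraction, the parameter $\delta$ of Theorem 1 satisfies $\mathbb E\delta^2\le\delta_N^2$.

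Apply Theorem 1 and Corollary 1 conditionally, with $s_v\le r$. Both bounds are concave and nondecreasing in $\delta$, so Jensen's inequality removes the conditioning. By exchangeability, all indices $j$ have the same expected error. ∎

### A.6 The variational problem: proofs of Proposition 2 and Theorem 5

**Proof of Proposition 2.** By scaling, assume $a=1$. Let

$$
\varphi(y)=\sup_x\big\{\langle A_nx,y\rangle-\tfrac12\|A_nx\|^2-\tfrac12R(x)\big\}.
$$

This function is convex and finite almost everywhere, hence everywhere. Since $A_n\hat G(y)$ is a subgradient, $\nabla\varphi=A_n\hat G$ almost everywhere.

Let $\ell(y)$ be the energy gap of $G$ at $y$. Testing the supremum at $x=G(y)$ gives, for $\xi=\pm1$,

$$
t\xi\langle v,A_nG(y)\rangle\le\varphi(y+t\xi v)-\varphi(y)+\ell(y)/2 .
$$

By (3) and Lemma 3, the quantity to be bounded is at most $\frac43s_vt+\varepsilon/(2t)$ for every $0<t\le1$. Take $t=\sqrt{\varepsilon/s_v}$ if $0<\varepsilon\le s_v$, and $t=1$ if $\varepsilon>s_v$. If $\varepsilon=0$, let $t\downarrow0$. ∎

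**Proof of Theorem 5.** Let $\mathcal S=A(\operatorname{supp}\pi_x)$. This set is compact and lies in a ball of some radius $\varrho$ about zero. Let $\gamma$ be the law of $\sigma Z$. By the Cameron–Martin theorem, the law of $Y$ is equivalent to $\gamma$, with density in $L^2(\gamma)$.

**(b)** Define

$$
F_n(y)=\sup_{x\in\operatorname{supp}\pi_x}\big\{\langle A_nx,y\rangle-\tfrac12\|Ax\|^2-\tfrac12R(x)\big\}.
$$

Then $\inf\mathcal E_n\le-2F_n(Y_n)$. Either $F_n\equiv\infty$, and there is nothing to prove at that $n$, or $F_n$ is $\varrho$-Lipschitz. In the second case,

$$
\mathbb EF_n(\sigma P_nZ)\ge\sigma\,\mathcal C(\gamma_n,\alpha_n)-\tfrac12r^2-\tfrac12\int R\,d\pi_x .
$$

The right side tends to infinity, because $\mathcal C(\gamma_n,\alpha_n)$ is nondecreasing for nested subspaces. The variance of $F_n(\sigma P_nZ)$ is at most $\sigma^2\varrho^2$, and $|F_n(Y_n)-F_n(\sigma P_nZ)|\le\varrho^2$. Hence $F_n(Y_n)\to\infty$ in probability.

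**(a)** Write $T_n=\nabla\varphi_n$, normalized by $\mathbb E\varphi_n(\sigma P_nZ)=0$. The maps $T_n$ are bounded by $\varrho$. By Theorem 2 and the equivalence of the two laws, they converge in $L^2(\gamma)$. The Gaussian Poincaré inequality then gives $\varphi_n\to\varphi$ in $L^2(\gamma)$, for some $\varphi$. In particular, $\varphi_n(Y_n)\to\varphi(Y)$ in $L^1$.

For $s\in\mathcal S$ and $y\in V_n$, define

$$
\psi(s)=\liminf_m\varphi_m^*(P_ms),\qquad F_n(y)=\sup_{s\in\mathcal S}\{\langle s,y\rangle-\psi(s)\}.
$$

Averaging Young's inequality over the noise gives $\varphi_m^*(P_ms)\ge0$. By Fatou's lemma,

$$
\int\psi\,d\alpha\le\liminf_m\mathcal C(\nu_m,\alpha_m)-\mathbb E\varphi(Y)<\infty, \tag{8}
$$

because $\mathcal C(\nu_m,\alpha_m)\le r^2+\sigma w(\alpha)$. Set $R(x)=2\psi(Ax)-\|Ax\|^2$ on $\operatorname{supp}\pi_x$, and $R=\infty$ elsewhere. This regularizer is Borel and integrable.

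We next show that $F_n(Y_n)\to\varphi(Y)$ in $L^1$. For $m\ge n$ and $y\in V_n$, Young's inequality gives

$$
\langle s,y\rangle-\varphi_m^*(P_ms)\le\mathbb E\varphi_m\big(y+\sigma(P_m-P_n)Z\big).
$$

The right sides are $\varrho$-Lipschitz in $y$ and converge in $L^2(\gamma)$ as $m\to\infty$. They therefore converge pointwise to a version $\bar\varphi_n$ of the conditional expectation of $\varphi$, under $\gamma$, given the projection onto $V_n$. Thus $F_n\le\bar\varphi_n$.

By martingale convergence in $L^2(\gamma)$, we have $\bar\varphi_n(Y_n)\to\varphi(Y)$ in $L^1$. Conversely, $\mathbb EF_n(Y_n)\ge\mathcal C(\nu_n,\alpha_n)-\int\psi\,d\alpha$, so (8) gives $\liminf_n\mathbb EF_n(Y_n)\ge\mathbb E\varphi(Y)$. The claimed convergence follows.

For $x\in\operatorname{supp}\pi_x$ and $s=Ax$,

$$
\mathcal E_n(x)=-2\big[\langle s,Y_n\rangle-\psi(s)\big]-\|(I-P_n)s\|^2 .
$$

The last term tends to zero uniformly on $\mathcal S$. Hence $\inf\mathcal E_n\to-2\varphi(Y)$ in probability.

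Finally, let $x_n$ be as in the statement. Fix a unit vector $v\in V_k$ and $0<t\le\sigma$. For $n\ge k$ and both signs $\xi$,

$$
t\xi\langle v,Ax_n\rangle\le F_n(Y_n+t\xi v)-F_n(Y_n)+o_{\mathbb P}(1)=\varphi_n(Y_n+t\xi v)-\varphi_n(Y_n)+o_{\mathbb P}(1).
$$

The equality holds because $F_n-\varphi_n\to0$ in probability and the laws of $Y\pm tv$ are equivalent to that of $Y$. By (3), Lemma 3 and boundedness of $\mathcal S$,

$$
\limsup_n\mathbb E|\langle v,Ax_n-T_n(Y_n)\rangle|\le\frac{4rt}{3\sigma}.
$$

Let $t\downarrow0$. Then $P_kAx_n\to P_kT_\infty(Y)$ in probability for every $k$. Since $\sup_{s\in\mathcal S}\|(I-P_k)s\|\to0$, we conclude that $Ax_n\to T_\infty(Y)$ in probability. ∎
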